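# Closed-Loop versus Open-Loop Solutions for the Multi-Destination Dynamic Routing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much extra link capacity a closed-loop routing policy needs in order to approach the delay of an optimal open-loop solution, computed with all inputs known in advance.

The setting is Segall's fluid model of a directed store-and-forward network with $n$ nodes and $d$ destinations. Capacities and time-varying inputs are arbitrary, and the cost weightings depend only on the destination. The policy is given $s$ times the capacity. Delays are compared up to an additive constant per unit of traffic.

Two results are proved:

(a) The capacity factor needed to guarantee a fixed delay ratio (any constant of at least 24) in all such networks is $\Theta(\min\{d,\log n\})$.

(b) For unity weightings and $3\le s\le c\log n/\log\log n$, with $c$ an absolute constant, the best ratio that can be guaranteed is $n^{\Theta(1/s)}$.

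The lower bounds apply to randomized policies in acyclic networks with unit capacities. Thus no constant surplus of capacity makes up for ignorance of future inputs. When $n$ is unrestricted, it is optimal in the worst case, up to a constant factor, to give each destination its own copy of the capacity and keep recomputing the single-destination solution of Shats and Segall.

## Glossary of Notations

- $n,m,d$ – numbers of nodes, links and destinations
- $C_e$ – capacity of link $e$
- $s$ – capacity factor
- $a_i^j,\ x_i^j$ – input rate and queue at node $i$ for destination $j$
- $u_e^j$ – flow on link $e$ with destination $j$
- $\alpha^j$ – weighting of destination $j$
- $J,\ J^*$ – cost of a control, optimal open-loop cost
- $U$ – total weight of the input
- $\rho$ – delay ratio
- $\Delta$ – length of a time cell

# Chapter 1. Introduction

## 1.1 Basic Concepts

Dynamic routing lets the flows in a data network respond to its queues. Segall [G4] expressed it as a linear optimal control problem, and Moss and Segall [G3] studied feedback solutions. Shats and Segall [G5] obtained open-loop solutions by linear programming for one destination, unity weightings and no inputs. They named constant inputs, several destinations and priorities as further steps. Later, Hajek and Ogier [G2] gave a polynomial algorithm for one destination, and Fleischer and Sethuraman [G1] gave an approximation scheme for many.

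An open-loop solution requires the inputs in advance, whereas an operating network knows only the past. One may recompute the solution as traffic arrives, or use some other feedback rule. We ask how much every such method must lose, even with unlimited computation, and how much capacity repairs the loss.

## 1.2 The Dynamic Model

### 1.2.1 Topology and Inputs

A *network* has $n$ nodes and $m$ directed links, no two of them parallel. Link $e$ has capacity $C_e>0$. There are $d$ destination nodes, and destination $j$ has a weighting $\alpha^j>0$. The *weight* of some traffic is its volume times its weighting. The model of [G5] also allows weightings that vary with the node holding the traffic; these are not treated here.

An *input* is a family of bounded measurable rates $a_i^j(t)\ge0$ that vanish after some time. We require $a_i^j=0$ unless $j\ne i$ is reachable from $i$.

### 1.2.2 Dynamic Equations and Constraints

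The network starts empty, and traffic disappears on reaching its destination. For $i\ne j$,

$$\dot x_i^j=a_i^j-\sum_{e\text{ out of }i}u_e^j+\sum_{e\text{ into }i}u_e^j, \tag{1.1}$$

where $u_e^j=0$ on links out of $j$. A control has *capacity factor* $s\ge1$ if at all times

$$x_i^j\ge0,\qquad u_e^j\ge0,\qquad \sum_j u_e^j\le sC_e. \tag{1.2}$$

### 1.2.3 Performance Index

The total weighted delay and the total weight of the input are

$$J=\int_0^\infty\sum_{i,j}\alpha^jx_i^j\,dt,\qquad U=\int_0^\infty\sum_{i,j}\alpha^ja_i^j\,dt.$$

For a given input, $J^*$ is the infimum of $J$ over controls of capacity factor 1 that deliver all traffic in finite time.

**Definition 1.1.** A *closed-loop policy* assigns a control to every input, so that inputs agreeing on $[0,t)$ receive controls agreeing on $[0,t)$. A randomized policy draws such a rule independently of the input.

**Definition 1.2.** A policy has *ratio* $\rho$ if there is a constant $\beta$ such that, for every input,

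$$\mathbb E J\le\rho J^*+\beta U.$$

The constant $\beta$ is an additive allowance in the mean delay. Our policies make it as small as desired, and our lower bounds hold however large it is.

## 1.3 Research Overview

### 1.3.1 Objective and Approach

We seek the relation between $s$ and $\rho$. This form of comparison is the resource augmentation of Kalyanasundaram and Pruhs [A9].

The obstacle for a policy is that an open-loop solution can move traffic in advance to the place from which it will later leave cheaply. A policy guesses that place wrongly half of the time, and wastes capacity as a result. We arrange for this to happen on many time scales at once, with the waste of all scales falling on the same links.

### 1.3.2 Synopsis

**Chapter 2** supplies a decomposition of controls and the known single-destination solution.

**Chapter 3** constructs the networks that give the lower bounds.

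**Chapter 4** presents three closed-loop policies and completes the proofs.

**Chapter 5** discusses the results and what they leave open.

### 1.3.3 Contributions

**Theorem 1.1: The Capacity Threshold**

(a) Every network has a deterministic closed-loop policy with ratio 24 and capacity factor $\min\{2d,\ 56\ln(1+56n^2)\}$.

(b) For every $\rho\ge1$ there is $c_\rho>0$ with the following property. If $n\ge16$ and $1\le s\le c_\rho\min\{d,\ln n\}$, then some network with at most $n$ nodes and at most $d$ destinations has no policy with capacity factor $s$ and ratio $\rho$.

(c) Statement (b) holds with unity weightings if $\ln n$ is replaced by $\ln n/\ln\ln n$.

**Theorem 1.2: The Capacity–Delay Trade-off**

Let $\rho(n,s)$ be the supremum, over networks with at most $n$ nodes and unity weightings, of the infimum of the ratios attainable with capacity factor $s$. There is an absolute constant $c>0$ such that, for $n\ge16$ and $3\le s\le c\ln n/\ln\ln n$,

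$$n^{c/s}\le\rho(n,s)\le n^{20/s}.$$

The lower bound also holds when $3\le s$ is relaxed to $1\le s$.

The closest earlier results concern polytope scheduling, where a job uses all its resources simultaneously. Im, Kulkarni and Munagala [A8] showed that deterministic schedulers ignorant of job sizes need unbounded speed for a constant ratio. For $D$ resources, [A11] shows that speed $O(\log D)$ suffices, that speed $\Omega(\sqrt{\log D})$ is necessary, and that constant speed forces a ratio $\Omega(\log D)$. These results do not settle the routing problem, since intermediate storage helps both the policy and the benchmark. For routing we obtain matching bounds, a polynomial ratio at every constant speed, and the dependence on the number of destinations.

Adversarial queueing theory bounds queue lengths for inputs of limited rate and burstiness [A1], and includes trade-offs between bandwidth and buffer size on a line [A10]. Here the comparison is with the optimal total delay of each individual input.

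Several ingredients are borrowed:

(a) Accumulating load on nested sets of resources comes from online load balancing [A3].

(b) Labels that restrict paths in directed graphs appear in [B1], and products with one coordinate per commodity appear in [B2].

(c) Section 4.2 applies the potential of [A5] in the form given by Chen, Im and Petety [A6].

(d) Serving maximum-weight batches over geometrically growing periods follows [A7].

(e) The exponential prices of Section 4.5 follow [A2] and [A4]. Theorem 4.3 is a routing counterpart of the upper bound in [A11].

# Chapter 2. Properties of Controls

## 2.1 Decomposition into Parcels

Fix $\Delta>0$ and call the intervals $[h\Delta,(h+1)\Delta)$ *cells*. Let $W(t)=\sum_{i,j}\alpha^jx_i^j(t)$. Only inputs can increase $W$. Its value at the end of a cell is therefore at most its average over the cell plus the weight entering during the cell. Hence

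$$\Delta\sum_{h\ge1}W(h\Delta)\le J+\Delta U. \tag{2.1}$$

**Lemma 2.1**

Take any control and any multiple $T$ of $\Delta$. The input before $T$ can be divided into finitely many *parcels*. Each has a source, a destination, an arrival cell, and a walk from the source whose links are crossed in specified cells, in chronological order after arrival. A parcel is either delivered or still present at $T$. Moreover:

(a) The volume of parcels crossing a link in a cell is at most the volume that the control sends over that link in that cell.

(b) Let parcel $q$ have volume $v_q$ and weighting $\alpha_q$. Let $t_q$ be $\Delta$ times the number of cell boundaries in $(0,T]$ at which it is present. Then $\sum_q\alpha_qv_qt_q\le J+\Delta U$.

**Proof**

For each destination $j$, form a graph with one copy of the network per cell. Put on each link copy the integral of $u_e^j$ over the cell. Join node $i$ in cell $h$ to node $i$ in cell $h+1$ by an arc carrying $x_i^j((h+1)\Delta)$.

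By (1.1), this is a static flow from the inputs to the copies of $j$ and the nodes at time $T$. Decompose it into paths and cycles, and discard the cycles. The paths are the parcels. Part (a) is immediate, and (b) follows from (2.1).

□ Lemma 2.1

## 2.2 Single-Destination Networks

Suppose there is one destination, reachable from every node, with unity weighting, no inputs and $s=1$. Let $x$ be an initial state and $|x|$ its total content. For a set $S$ of non-destination nodes, possibly empty, let $C(S)$ be the capacity of the links leaving $S$. Put

$$f_t(x)=\max_S\,[x(S)-tC(S)].$$

**Proposition 2.1** (see [G5], Theorems 4.1 and 4.2, and [G2])

The least possible total content at time $t$ is $f_t(x)$, and a single control attains it for all $t$. The optimal cost is therefore $V(x)=\int_0^\infty f_t(x)\,dt$.

□ Proposition 2.1

The formula for $f_t$ is the max-flow min-cut theorem applied to the constant controls, called non-switch solutions in [G5].

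**Lemma 2.2**

If $0\le x\le y$ and $a\ge0$, then $V(x+a)-V(x)\le V(y+a)-V(y)$.

**Proof**

Let $S$ attain $f_t(x+a)$ and let $S'$ attain $f_t(y)$. We have

$$(x+a)(S)+y(S')\le x(S\cap S')+(y+a)(S\cup S'),$$

and $C(S)+C(S')\ge C(S\cap S')+C(S\cup S')$. Thus $f_t(x+a)+f_t(y)\le f_t(x)+f_t(y+a)$. Integrate over $t$.

□ Lemma 2.2

# Chapter 3. Networks in Which Every Closed-Loop Policy Fails

## 3.1 Introduction

This chapter proves the following theorem.

**Theorem 3.1**

There is an absolute constant $C_0$ with the following property. For all $s\ge1$ and $\rho\ge1$ there are acyclic networks, with unit capacities and at most $C_0s\rho^6$ destinations, in which no closed-loop policy with capacity factor $s$ has ratio $\rho$. Such a network can be chosen either

(a) with at most $(2\rho)^{C_0s}$ nodes, or

(b) with unity weightings and at most $(2s\rho)^{C_0s}$ nodes.

The network has $K$ nested levels, and deeper levels operate faster. At each moment certain links are *active*. The open-loop solution avoids them entirely. Under a closed-loop policy, each level must either delay much of its traffic or add a constant to the average load of the active links.

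## 3.2 The Network

### 3.2.1 Parameters

Let $R$ be the least power of two exceeding $4\rho+5$, so that $R\ge16$. Let $K=\lceil4096s\rceil$. Set

$$\text{case (a):}\quad H=128R^2,\ \ N=2R;\qquad\quad \text{case (b):}\quad H=128KR^2,\ \ N=2HR.$$

In both cases put $b=2HR$ and $M=bR^2$.

Let $Z$ be the space of binary vectors with $|Z|=2R$. Choose distinct nonzero $w_0,\dots,w_{R-1}\in Z$. For $c\in\{0,1\}$ define

$$S(r,c)=\{z\in Z:\langle w_r,z\rangle=c \pmod 2\}.$$

Two distinct nonzero binary vectors are linearly independent. Therefore

$$|S(r,c)|=R,\qquad |S(r,c)\setminus S(r',c')|\ge R/2\quad\text{if }(r,c)\ne(r',c'). \tag{3.1}$$

A *type* is an even number $r\in\{0,\dots,R-2\}$.

### 3.2.2 The Skeleton

We define *modules* recursively. Each has an entry node and an exit node. A module of level $K+1$ is a single link, called a *gate*.

A module of level $k\le K$ is a sequence consisting of its entry, then $2H$ *rows*, then its exit. Each row is a sequence of $2R$ modules of level $k+1$, indexed by $Z$. These modules are its *children*. A link into a child ends at the child's entry, and a link out of a child starts at the child's exit. Two kinds of links are added.

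1. *Through links* join consecutive members of the whole sequence.
2. For each type $r$ and bit $c$, the *itinerary* $(r,c)$ is the subsequence consisting of the entry, the children indexed by $S(r,0)$ in the first $H$ rows, the children indexed by $S(r+1,c)$ in the last $H$ rows, and the exit. Consecutive members of the itinerary are joined by *express links* of level $k$ and kind $(r,c)$.

Every row meets every itinerary. Hence the children jumped over by one express link lie in at most two rows.

The *skeleton* is one module of level 1.

### 3.2.3 Labels

Let $\Lambda=\{0,\dots,2M-1\}^3\times\{0,1\}$. An element of $\Lambda$ consists of a *counter* $(p_0,p_1,p_2)$ and a *bit*. A *label* is an element of $\Lambda^K$, with one component for each level. There are $L=(16M^3)^K$ labels.

The network contains one copy of each skeleton node for each label. Gates and through links are copied for every label and leave it unchanged.

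An express link of level $k$ and kind $(r,c)$ is copied only for labels whose $k$-th bit is $c$. It adds $(1,r,r^2)$ to the $k$-th counter and changes nothing else. It is omitted if the counter would leave its range.

For a label with $k$-th counter $(p_0,p_1,p_2)$, put

$$G_{k,r}=r^2p_0-2rp_1+p_2.$$

The definitions give two properties.

**Property 3.1.** A path uses fewer than $2M$ express links of any one level, since each increases $p_0$ by one.

**Property 3.2.** An express link of level $k$ and kind $(r',c)$ increases $G_{k,r}$ by $(r'-r)^2$. Other copied links leave $G_{k,r}$ unchanged. No copied link changes a bit.

### 3.2.4 Sources and Destinations

Put $T=N^K$ and $\tau_k=N^{K-k}$. For $0\le k\le K$, divide $[0,T)$ into *$k$-slots* of length $\tau_k$. For $k\ge1$, each $k$-slot has a position $h\in\{0,\dots,N-1\}$ within a $(k-1)$-slot. Its *index* is $h\bmod R$.

A $k$-slot is a *release slot* if $h$ is even and $h<N/2$. One quarter of the $k$-slots are release slots, and their indices are types.

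**Destinations.** For each $k\le K$ and each type $r$, join every labelled copy of the exit of every level-$k$ module to a destination node named

$$(k,\ r,\ \lfloor 8G_{k,r}/H\rfloor). \tag{3.2}$$

Equal names denote the same node. Destinations have no outgoing links. Those of level $k$ have weighting

$$\alpha_k=(b/N)^{K-k},$$

which equals 1 in case (b).

**Sources.** Create a source node for each choice of

- a level $k\le K$ and a release $k$-slot $I$, of index $r$;
- a level-$k$ module of the skeleton;
- a label with its $k$-th bit unspecified and its $k$-th counter in $\{0,\dots,M-1\}^3$.

The source has no incoming links. Its two outgoing links, numbered $c=0,1$, lead to the entry of the module, with the missing bit set to $c$. Its traffic is addressed to the destination (3.2) computed from its own counter. There are $L/16$ sources for each slot and module.

All capacities are 1, and the network is acyclic.

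**Size.** We have $|G_{k,r}|\le2MR^2$. The last coordinate of (3.2) therefore takes at most $32MR^2/H+2=64R^5+2$ values. So there are at most $33KR^6$ destinations.

The skeleton has at most $2(2b)^K$ modules. Together with the values of $L$ and $T$, this bounds the number of nodes by $(HR)^{O(K)}$. These are the sizes claimed in Theorem 3.1.

## 3.3 The Input and an Open-Loop Solution

For every $k\ge1$, give each $k$-slot $I$ in odd position an independent fair bit $\xi_I$. In even positions put $\xi_I=0$. When $t$ lies in a $k$-slot $I$ of index $r$, write

$$O_k(t)=S(r,\xi_I).$$

**Definition 3.1.** The level-1 module is always *active*. A child with index $z$ of a level-$k$ module is active at time $t$ if its parent is active and $z\notin O_k(t)$.

An active module of level at most $K$ has exactly $b$ active children. Thus there are always $b^{k-1}$ active modules of level $k$, and $b^K$ active gates. The activity of a level-$k$ module is constant on each $(k-1)$-slot.

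A source is *fed* if its module is active during its slot $I$. A fed source receives input at rate 1 during $I$. There is no other input. The volume entering at level $k$ is always

$$V_k=\frac T4\cdot b^{k-1}\cdot\frac L{16}. \tag{3.3}$$

By the choice of weightings, $\alpha_kV_k\tau_k$ has the same value $\Gamma$ for every $k$. In particular $U\le K\Gamma$.

**Lemma 3.1**

For every outcome of the bits, $J^*\le K\Gamma$.

**Proof**

Consider a fed source of level $k$ with slot $I$ of index $r$. Let $I'$ be the next $k$-slot and take $c=\xi_{I'}$. Route the traffic over source link $c$ and along itinerary $(r,c)$, crossing each child by gates and through links only.

The itinerary has $b+1$ express links. Each coordinate of the counter grows by at most $(b+1)(R-1)^2\le M$, so all the required links exist. By Property 3.2, $G_{k,r}$ stays constant, so the exit is joined to the correct destination.

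During $I$, send the traffic at rate 1 to the exit of the last itinerary member in row $H$, and store it there. During $I'$, send it at rate 1 to its destination. Every unit waits for time $\tau_k$, so the total cost is $\sum_k\alpha_kV_k\tau_k=K\Gamma$.

It remains to check the capacities. The children crossed during $I$ and $I'$ have indices in the current set $O_k(t)$, and so are inactive. At any time, an active module thus carries at most one skeleton route of its own level. That route uses only the module's own express links and the interiors of its inactive children. Routes belonging to different active modules are consequently link-disjoint.

The labelled copies of one route differ by fixed translations of the label, so they too are link-disjoint. Every load is at most 1.

□ Lemma 3.1

## 3.4 The Cost of a Closed-Loop Policy

Fix a deterministic policy with capacity factor $s$. For each outcome of the bits, apply Lemma 2.1 with $\Delta=1$ and horizon $T$.

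Consider a parcel from a level-$k$ source with slot $I$, and again let $I'$ be the next $k$-slot. Its *deadline* is $R\tau_k$ after the start of $I$. Since $N\ge2R$, its module stays active until then.

The parcel is *late* if it is not delivered by its deadline. It is *lucky* if it leaves its source during $I$ on link $\xi_{I'}$.

**Lemma 3.2**

A level-$k$ parcel that is neither late nor lucky crosses at least $b^{K+1-k}/16$ gates while they are active.

**Proof**

We forget labels when speaking of modules. The parcel must pass from the entry of its own module to the exit, since only there can it leave the module or reach its destination.

Call a module of level $j>k$ inside this module *caught* if the parcel passes through it, and it is active whenever the parcel crosses one of its links. Let $\nu_j$ be the number of caught modules of level $j$. We must bound $\nu_{K+1}$.

One observation will be used at every level $j\ge k$. The parcel's life is contained in $RN^{j-k}$ consecutive $j$-slots. Different rows of level-$j$ modules occupy disjoint stretches of its walk. Hence

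$$\text{fewer than }RN^{j-k}\text{ of these rows are crossed in more than one }j\text{-slot}. \tag{3.4}$$

*The parcel's own module.* Let $r$ be the index of $I$, and let $c$ be the source link used.

- If $c\ne\xi_{I'}$, consider the last $H$ rows and put $S=S(r+1,c)$.
- If $c=\xi_{I'}$, the parcel leaves its source after $I$. Consider the first $H$ rows and put $S=S(r,0)$.

Among the $R$ slots before the deadline, index $r$ occurs only in $I$, and index $r+1$ only in $I'$. In both cases (3.1) gives $|S\setminus O_k(t)|\ge R/2$ whenever the parcel moves.

The parcel reaches its destination, so $\lfloor8G_{k,r}/H\rfloor$ has the same value at both ends of its walk. By Property 3.2, it uses fewer than $H/8$ level-$k$ express links of kinds other than $(r,c)$. Only those links can jump over a member of itinerary $(r,c)$, and together they affect at most $H/4$ rows.

By (3.4), at least $H-H/4-R\ge H/2$ of the rows under consideration have all their children indexed by $S$ crossed within a single $k$-slot. Each such row contains at least $R/2$ caught children. Thus

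$$\nu_{k+1}\ge HR/4=b/8. \tag{3.5}$$

*Deeper modules.* Let $k<j\le K$. The caught level-$j$ modules contain $2H\nu_j$ rows. By Property 3.1, at most $4M$ of these rows contain a child that is jumped over. Discard those rows and the rows counted in (3.4).

Every remaining row is crossed completely within one $j$-slot, and so contains $R$ caught children. Therefore

$$\nu_{j+1}\ge R\,(2H\nu_j-4M-RN^{j-k})=b\nu_j-4bR^3-R^2N^{j-k}.$$

Divide by $b^{j+1-k}$, sum over $j$, and use (3.5):

$$\frac{\nu_{K+1}}{b^{K+1-k}}\ge\frac18-\frac{8R^3}{b}-\frac{R^2}{b}\sum_{i=1}^{K-k}\Big(\frac Nb\Big)^i.$$

The first subtracted term is $4R^2/H\le1/32$. The sum is at most 1 in case (a) and at most $K$ in case (b). In either case the second subtracted term is at most $1/(256R)$. The right side is thus at least $1/16$.

□ Lemma 3.2

**Proof of Theorem 3.1**

Let $\lambda_k$ and $\mu_k$ be the late and lucky fractions of $V_k$.

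Fix a source with slot $I$. Let $y_0,y_1$ be the volumes sent on its two links during $I$, so that $y_0+y_1\le\tau_k$. These volumes, and the event that the source is fed, depend only on bits of slots that begin before $I$ ends. They are therefore independent of $\xi_{I'}$. The lucky volume of the source is at most $y_{\xi_{I'}}$. Summing over sources gives

$$\mathbb E\mu_k\le\tfrac12. \tag{3.6}$$

In each of the $T$ cells there are $b^KL$ copies of active gates, and each carries volume at most $s$. By Lemmas 2.1(a) and 3.2,

$$\sum_{k=1}^K\frac{b^{K+1-k}}{16}\,V_k\,(1-\lambda_k-\mu_k)\le sTb^KL.$$

Substituting (3.3), we find

$$\sum_k(1-\lambda_k-\mu_k)\le1024s\le K/4.$$

With (3.6), this yields $\sum_k\mathbb E\lambda_k\ge K/4$.

A late level-$k$ parcel has $t_q\ge(R-1)\tau_k$. Lemma 2.1(b) now gives

$$\mathbb EJ\ge(R-1)\,\Gamma\,\frac K4-U\ge\frac{R-5}{4}\,K\Gamma. \tag{3.7}$$

This holds for every deterministic policy, and by averaging for every randomized one. Recall that $(R-5)/4>\rho$ and $J^*\le K\Gamma$.

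Finally, stretch the inputs in time by a factor $\theta$, keeping their rates. Rescaling time turns any policy for the stretched inputs into a policy for the original ones. The bounds in (3.7) and Lemma 3.1 are multiplied by $\theta^2$, while $U$ is multiplied by $\theta$. For any given $\beta$ and large enough $\theta$, some input therefore violates $\mathbb EJ\le\rho J^*+\beta U$.

□ Theorem 3.1

Note that (3.7) holds even for a policy that knows the distribution of the input.

# Chapter 4. Closed-Loop Policies

## 4.1 Introduction

We give three deterministic policies. The first needs capacity proportional to $d$. The second works for every $s\ge3$. The third needs logarithmic capacity and allows arbitrary destination weightings.

Each policy takes decisions at multiples of a freely chosen $\Delta>0$. We compare it with an arbitrary control of capacity factor 1 that delivers all traffic in finite time. This comparison control has state $x^\circ$ and cost $J^\circ$. Parcels in this chapter are its parcels, with $T$ so large that all are delivered.

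## 4.2 Recomputing the Single-Destination Solution

Reserve capacity $2C_e$ on every link for each destination. At the start of each cell, compute for each destination the solution of Proposition 2.1 from its present queues. Run that solution at double speed for one cell, leaving new arrivals where they are.

**Theorem 4.1**

This policy has capacity factor $2d$ and satisfies $J\le3J^*+11\Delta U$.

**Proof**

It suffices to treat one destination with unity weighting, and then multiply by $\alpha^j$ and add. Nodes that cannot reach the destination may be deleted.

Let $a_h$ be the vector of input during $[(h-1)\Delta,h\Delta)$. Let $x_h$ be the policy's state at time $h\Delta$, and let $x_h'$ be the state of that traffic one cell later. Put $y_h'=x^\circ(h\Delta)$ and $y_h=y_{h-1}'+a_h$. Then $x_h=x_{h-1}'+a_h$ and $x_0'=y_0'=0$.

Define $\Phi(x,y)=2V(x)-V(x+y)$. Two applications of Lemma 2.2 give

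$$\Phi(x_h,y_h)\le\Phi(x_{h-1}',y_{h-1}').$$

The unused remainder of the open-loop solution is feasible from $x_h'$, so $f_t(x_h')\le f_{t+2\Delta}(x_h)$. Consequently the policy empties the network in finite time, and

$$V(x_h')\le V(x_h)-2\Delta|x_h'|.$$

The moves $x_h\to x_h'$ and $y_h\to y_h'$ together put volume at most $3\Delta C_e$ on link $e$. A constant control of capacity factor 1 performs both in time $3\Delta$, along a straight line of nonnegative states. Hence

$$V(x_h+y_h)\le3\Delta(|x_h|+|y_h|)+V(x_h'+y_h').$$

The potential starts and ends at zero. Adding these inequalities gives

$$4\sum_h|x_h'|\le3\sum_h|x_h|+3\sum_h|y_h|.$$

Now $\sum|x_h'|=\sum|x_h|-U$, and $\Delta\sum|y_h|\le J^\circ+2\Delta U$ by (2.1). Thus $\Delta\sum|x_h|\le3J^\circ+10\Delta U$. Finally, $J\le\Delta\sum|x_h|+\Delta U$.

□ Theorem 4.1

## 4.3 Windows and Batches

The other two policies hold traffic at its source and then send it along a simple path without stopping. A *class* is a source–destination pair.

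Fix an integer $Q\ge2$ and put $D_k=\Delta Q^k$ for $k\ge0$. A *window of scale $k$* is an interval $[hD_k,(h+1)D_k)$ with $h\ge0$. Its *service period* is $[(h+2)D_k,(h+3)D_k)$. Its *batch* is the part of its input still unsent when that period begins.

A window's service period ends no later than that of any larger window containing it begins. Hence simultaneous periods have disjoint batches. At any time finitely many periods are running, and they are nested. Periods that begin together are planned in decreasing order of scale.

Let $W_k$ be the total weight of the batches of scale $k$. Then $W_0=U$, and $W_{k+1}$ is the weight left unsent at scale $k$. Define

$$\Psi=\sum_{k\ge0}D_kW_k=\Delta U+Q\sum_{k\ge0}D_kW_{k+1}. \tag{4.1}$$

Traffic sent at scale $k$ has waited at most $3D_k$. If $W_k=0$ for all large $k$, then $\Psi$ is finite and

$$J\le3\Psi. \tag{4.2}$$

To check this condition we use the fact that the input eventually stops. For large $k$, only the first window of scale $k$ can have a nonempty batch. During its service period, no other running period has a nonempty batch.

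## 4.4 Superposition of Non-Switch Solutions

Suppose $s\ge3$ and $1\le\alpha^j\le A$ for all $j$. Set

$$\kappa=\Big\lfloor\frac{3s-5}4\Big\rfloor,\qquad Q=\big\lceil(16Am)^{1/\kappa}\big\rceil,\qquad P=\frac{16}3QAm.$$

At the start of a service period of scale $k$, perform two operations.

**Operation 1.** Let $B$ be the total volume assigned, at their starts, to the running periods of larger scale. Close link $e$ for this period if $PC_eD_k<B$.

**Operation 2.** By linear programming, find a maximum-weight part of the batch that can be routed with volume at most $\frac43D_kC_e$ on each open link and none on closed links. Send it at constant rates throughout the period.

**Theorem 4.2**

This policy has capacity factor $s$ and satisfies $J\le36QJ^*+39Q\Delta U$.

**Proof**

*Capacity.* Fix a time and a link $e$. Let $k$ be the smallest scale then using $e$. Scales $k,\dots,k+\kappa$ contribute a rate of at most $\frac43(\kappa+1)C_e$.

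Since $e$ is open at scale $k$, all larger scales together have been assigned volume at most $PC_eD_k$. Scales above $k+\kappa$ therefore contribute a rate of at most $PC_e/Q^{\kappa+1}\le C_e/3$. The total is at most $(4\kappa+5)C_e/3\le sC_e$.

*Termination.* For large $k$, the only batch finds all links open and is sent completely. So (4.2) applies.

*Cost.* Consider a window of scale $k$. Call a parcel arriving in it *good* if $t_q\le D_k/3$ and its walk avoids the links closed in the window's service period. Good parcels cross their links in cells of total length at most $\frac43D_k$. They thus respect the link bounds of Operation 2.

Shorten their walks to simple paths, and reduce each class, if necessary, to the amount in the batch. This is a feasible solution. In each class it leaves at most the volume of the parcels that are not good. The weight left by Operation 2 is therefore at most

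$$\sum_{q\text{ in the window}:\ t_q>D_k/3}\alpha_qv_q\;+\;\frac43AD_k\sum_{e\text{ closed}}C_e. \tag{4.3}$$

Multiply (4.3) by $QD_k$ and sum over all windows. Since $\sum_{k:D_k<3t_q}D_k\le6t_q$, the first terms contribute at most $6Q(J^\circ+\Delta U)$.

For the second terms, let $B(t)$ be the volume assigned to all periods running at time $t$. Then $\int B\,dt\le\Psi$. For a fixed link, the numbers $C_eD_k$, over the scales at which it is closed at time $t$, sum to at most $2B(t)/P$. A period of scale $k$ lasts $D_k$, so the second terms contribute at most

$$\frac43QA\int\frac{2mB(t)}P\,dt\le\frac\Psi2.$$

By (4.1), $\Psi\le2\Delta U+12Q(J^\circ+\Delta U)$. Apply (4.2).

□ Theorem 4.2

## 4.5 Link Prices for Arbitrary Destination Weightings

Take $Q=2$ and $\eta=1/56$. Each service period adds a nonnegative increment to the price of each link, and the increment lasts for that period. Write $\delta_e^k(t)$ for the increment of the scale-$k$ period running at time $t$, or zero if there is none. Put $\pi_e(t)=\sum_k\delta_e^k(t)$.

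**Operation 1 (assignment).** At the start of a period of scale $k$, set working prices $\pi_e$ equal to the sum of the increments of larger scales. A simple path $p$ of a class with destination $j$ has *bid* $g_p=\alpha^jD_k$.

Consider all such paths in a fixed order. Raise the rate $y_p$ continuously from zero for as long as both conditions hold:

- $\sum_{e\in p}\pi_e<g_p$;
- $D_k$ times the total rate of the class is less than the class's volume in the batch.

While $y_p$ rises, raise the price of each $e\in p$ according to

$$d\pi_e=\frac{\eta}{C_e}\Big(\pi_e+\frac{g_p}n\Big)\,dy_p. \tag{4.4}$$

The total rise of $\pi_e$ is the period's increment.

**Operation 2 (transmission).** At time $t$, suspend an assigned flow if $g_p\le\eta\pi_e(t)/n$ for some $e\in p$. Otherwise send it at rate $y_p$.

**Theorem 4.3**

This policy has capacity factor $56\ln(1+56n^2)$ and satisfies $J\le24J^*+30\Delta U$.

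**Proof**

*Capacity.* Fix $t$ and $e$, and write $\ell=\pi_e(t)$. If $\ell=0$, no flow is assigned to $e$. Otherwise the running periods, taken in decreasing order of scale, have raised the price of $e$ from 0 to $\ell$ by (4.4).

An unsuspended flow through $e$ has $g_p>\eta\ell/n$. While it was being raised,

$$d\ln(\pi_e+\eta\ell/n^2)\ge\eta\,dy_p/C_e.$$

The unsuspended rates therefore sum to at most $(C_e/\eta)\ln(1+n^2/\eta)$, as claimed.

*Termination.* For large $k$, the only batch starts from zero prices. Its bids are of order $D_k$ and its total rate is $O(1/D_k)$. By (4.4), its prices remain bounded as $k$ grows. Eventually the whole batch is assigned and nothing is suspended, so (4.2) applies.

*Total price.* Put $Y=\int\sum_eC_e\pi_e(t)\,dt$. By (4.4), raising $y_p$ increases $\sum_eC_e\pi_e$ at rate at most $2\eta g_p$. In any period, $\sum_pg_py_p$ is at most the weight of the batch. Hence

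$$Y\le2\eta\Psi. \tag{4.5}$$

The weight $W_{k+1}$ consists of a part $W_{k+1}'$ lost through suspension and a part $W_{k+1}''$ that was not assigned. We bound them separately.

*Suspended traffic.* Again let $\ell=\pi_e(t)$. A flow suspended on account of $e$ was raised only while $\pi_e\le g_p\le\eta\ell/n$. During that raising, $d\pi_e\ge\eta g_p\,dy_p/(nC_e)$. These flows therefore satisfy $\sum g_py_p\le C_e\ell$. Summing over links and integrating over time gives

$$\sum_kD_kW_{k+1}'\le Y. \tag{4.6}$$

*Unassigned traffic.* Define

$$\hat\pi_e(t)=\sum_i\big[\delta_e^i(t)+\delta_e^i(t+D_i)+\delta_e^i(t+2D_i)\big].$$

This function is constant on cells, and $\int\sum_eC_e\hat\pi_e\,dt\le3Y$. For a parcel $q$, let $\gamma_q$ be $\alpha_qt_q$ plus the sum of $\hat\pi_e$ over its link crossings. Lemma 2.1 gives

$$\sum_qv_q\gamma_q\le J^\circ+\Delta U+3Y. \tag{4.7}$$

Suppose a class is not fully assigned in a scale-$k$ period starting at $t_0$. Then every simple path of that class satisfies

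$$\sum_{e\in p}\sum_{i\ge k}\delta_e^i(t_0)\ge g_p.$$

We claim that $\gamma_q\ge\alpha_qD_k$ for every parcel $q$ of that class arriving in the corresponding window. This is clear if $t_q\ge D_k$.

Otherwise each crossing takes place at a time $t\in[t_0-2D_k,t_0)$. For every $i\ge k$, one of $t$, $t+D_i$, $t+2D_i$ lies in the scale-$i$ window containing $t_0$. Thus $\hat\pi_e(t)\ge\sum_{i\ge k}\delta_e^i(t_0)$. The parcel's walk contains a simple path of its class, which proves the claim.

The unassigned volume of the class is at most the volume of these parcels. Consequently

$$\sum_kD_kW_{k+1}''\le\sum_qv_q\sum_{k:\ \alpha_qD_k\le\gamma_q}\alpha_qD_k\le2\sum_qv_q\gamma_q. \tag{4.8}$$

Combining (4.1) with (4.5)–(4.8),

$$\Psi\le5\Delta U+4J^\circ+14Y\le5\Delta U+4J^\circ+\Psi/2.$$

The theorem follows from (4.2).

□ Theorem 4.3

## 4.6 Proofs of the Main Theorems

**Proof of Theorem 1.1**

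Part (a) follows from Theorems 4.1 and 4.3.

For (b), a small enough $c_\rho$ ensures that $C_0s\rho^6\le d$ and $(2\rho)^{C_0s}\le n$. Apply Theorem 3.1(a).

For (c), take $c_\rho\le1$, so that $s\le\ln n$. Then

$$s\ln(2s\rho)\le c_\rho(1+\ln2\rho)\ln n.$$

For small enough $c_\rho$, Theorem 3.1(b) applies.

□ Theorem 1.1

**Proof of Theorem 1.2**

We may assume $C_0\ge1$. Take $c=1/(3C_0)$ and $\rho=n^{c/s}$. For $1\le s\le c\ln n/\ln\ln n$,

$$C_0s\ln(2s\rho)\le3C_0c\ln n=\ln n.$$

Theorem 3.1(b) gives the lower bound.

For $s\ge3$, use Theorem 4.2 with $A=1$. We have $\kappa\ge s/5$ and $16m\le n^3$, so the ratio is at most $72n^{15/s}$. Since $s\le\ln n$, we also have $72\le n^{5/s}$. This gives the upper bound.

□ Theorem 1.2

# Chapter 5. Conclusions

## 5.1 Discussion

With one destination, recomputing the open-loop solution of [G5] is a good closed-loop policy: doubling the capacity keeps the delay within a factor of three.

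With many destinations, no policy does as well. For each fixed capacity factor there are networks with unity weightings in which every policy loses a power of $n$. The cause is missing information, so better open-loop algorithms cannot remove it.

Two remedies are available. Separating the destinations costs a factor $O(d)$ in capacity, and sharing the links among time scales costs $O(\log n)$. By Theorem 1.1, the cheaper of the two is optimal in the worst case, up to a constant depending on the desired ratio.

## 5.2 Suggestions for Further Work

(a) Extend the upper bounds to weightings that vary with the node holding the traffic.

(b) Extend the upper bound of Theorem 1.2 to $1<s<3$, and determine the constant in its exponent. The constants in Chapter 3 are large and have not been optimized.

(c) Determine the threshold when every link has a reverse link of equal capacity. Our construction relies on one-way links.

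(d) Seek distributed policies with the same guarantees. Ours are centralized, those of Sections 4.4 and 4.5 use arrival times, and no running-time bound is claimed for Section 4.5.

# References

**1. Dynamic Routing**

[G1] Fleischer, L., and Sethuraman, J., "Efficient Algorithms for Separated Continuous Linear Programs: The Multicommodity Flow Problem with Holding Costs and Extensions," *Mathematics of Operations Research*, 30 (2005), 916–938.

[G2] Hajek, B., and Ogier, R.G., "Optimal Dynamic Routing in Communication Networks with Continuous Traffic," *Networks*, 14 (1984), 457–487.

[G3] Moss, F.H., and Segall, A., "An Optimal Control Approach to Dynamic Routing in Networks," *IEEE Trans. on Automatic Control*, 27 (1982), 329–339.

[G4] Segall, A., "The Modeling of Adaptive Routing in Data-Communication Networks," *IEEE Trans. on Communications*, 25 (1977), 85–95.

[G5] Shats, S., and Segall, A., "Open-Loop Solutions for the Dynamic Routing Problem," Report LIDS-R-992, MIT, 1980.

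**2. Online Routing and Scheduling**

[A1] Aiello, W., Kushilevitz, E., Ostrovsky, R., and Rosén, A., "Adaptive Packet Routing for Bursty Adversarial Traffic," *J. Computer and System Sciences*, 60 (2000).

[A2] Awerbuch, B., Azar, Y., and Plotkin, S., "Throughput-Competitive On-Line Routing," *Proc. FOCS*, 1993.

[A3] Azar, Y., Naor, J., and Rom, R., "The Competitiveness of On-Line Assignments," *J. Algorithms*, 18 (1995).

[A4] Buchbinder, N., and Naor, J., "Improved Bounds for Online Routing and Packing via a Primal-Dual Approach," *Proc. FOCS*, 2006.

[A5] Chadha, J.S., Garg, N., Kumar, A., and Muralidhara, V.N., "A Competitive Algorithm for Minimizing Weighted Flow Time on Unrelated Machines with Speed Augmentation," *Proc. STOC*, 2009.

[A6] Chen, Q., Im, S., and Petety, A., "Online Scheduling via Gradient Descent for Weighted Flow Time Minimization," arXiv:2409.03020.

[A7] Hall, L.A., Schulz, A.S., Shmoys, D.B., and Wein, J., "Scheduling to Minimize Average Completion Time: Off-Line and On-Line Approximation Algorithms," *Mathematics of Operations Research*, 22 (1997).

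[A8] Im, S., Kulkarni, J., and Munagala, K., "Competitive Algorithms from Competitive Equilibria: Non-Clairvoyant Scheduling under Polyhedral Constraints," *J. ACM*, 65 (2018).

[A9] Kalyanasundaram, B., and Pruhs, K., "Speed Is as Powerful as Clairvoyance," *J. ACM*, 47 (2000).

[A10] Miller, A., Patt-Shamir, B., and Rosenbaum, W., "With Great Speed Come Small Buffers: Space-Bandwidth Tradeoffs for Routing," arXiv:1902.08069.

[A11] "Nonclairvoyant Polytope Scheduling via Monotone Prices," arXiv:2612.44681.

**3. Network Constructions**

[B1] Chuzhoy, J., Guruswami, V., Khanna, S., and Talwar, K., "Hardness of Routing with Congestion in Directed Graphs," *Proc. STOC*, 2007.

[B2] Saks, M., Samorodnitsky, A., and Zosin, L., "A Lower Bound on the Integrality Gap for Minimum Multicut in Directed Networks," *Combinatorica*, 24 (2004).
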